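# Erasing quantum states without learning them

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that can efficiently identify a quantum state can erase any number of copies of it for a fixed amount of work. We ask whether cheap erasure in turn requires learning. If only samples are counted, it does, and we prove a sharp inequality between work and learning fidelity. If time is counted, it does not. Assuming subexponential post-quantum security of indistinguishability obfuscation, injective one-way functions and circular-secure learning with errors, we construct efficiently preparable pure states with two properties. Any number of copies can be erased exactly, in polynomial time, for the cost of a single copy, which is within a factor $1+o(1)$ of Landauer's limit. Yet no efficient process can raise the expected number of copies it holds by more than a negligible amount, so the states can be neither learned nor cloned. The construction uses no oracle.

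---

Must a Maxwell demon know the state that it erases? If an agent resets a long stream of identical quantum systems while giving off almost no heat, has it learned how they were prepared?

Since Landauer and Bennett, low dissipation has been explained by knowledge [1,2], and efficient use of energy has been argued to require prediction [3]. Zhao, Zhang and Preskill [4] made one direction precise for many-body quantum states. They turned an efficient algorithm that identifies an unknown pure state into an efficient protocol that erases $N$ copies at a cost independent of $N$. They also showed that pseudorandom states, which cannot be learned efficiently, cost nearly the maximum to erase efficiently. In all of their examples, learning and erasure are easy together or hard together. This leaves open whether the inability to learn is itself what costs energy.

We answer this question. In terms of samples, cheap erasure always implies learning. In terms of time, it implies neither learning nor the weaker ability to make further copies. The second statement is our main result. It excludes every reusable description of the state, whether the demon stores it classically or quantumly.

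Our demon works by *merging*. It fuses two copies into one register of the same size, then fuses two such registers, and so on. The process is reversible, so $N$ copies can be packed into the space of one and later recovered. We prove that the instructions for doing this give no help in making more copies.

## I. General Formulation

We use the model of Ref. [4]. A source emits $N$ copies of an $n$-qubit state $|\psi_x\rangle$ from a known class $\mathcal C=\{|\psi_x\rangle\}_{x=1}^m$. For a prior $\{p_x\}$, the joint state is
$$\rho_N=\sum_x p_x\,(|\psi_x\rangle\langle\psi_x|)^{\otimes N}.$$
A protocol must reset every qubit to $|0\rangle$ and restore its ancillas. Unitary gates cost no work. A single-qubit erasure costs $k_BT\ln2$ and counts as one time step. For mutually orthogonal states, Landauer's limit for the class is $(\log_2 m)k_BT\ln 2$.

A *learner* receives copies of $|\psi_x\rangle$ and outputs a circuit that approximately prepares it. Its output need not belong to $\mathcal C$. The size of a circuit counts both gates and wires.

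**Theorem 1.** *Under Assumptions 1–3 of Appendix B, for each security parameter $\lambda$ there is a class $\mathcal C$ of mutually orthogonal states on $n=\mathrm{poly}(\lambda)$ qubits, with $\log_2m\ge n-\sqrt n$, polynomial-size preparation circuits and an efficiently samplable prior, such that the following hold.*

*(i) For every $N$, a uniform circuit of $N\,\mathrm{poly}(n)$ gates maps each $|\psi_x\rangle^{\otimes N}$ exactly to an $n$-qubit state, with all other qubits and ancillas in $|0\rangle$. Hence $N$ copies can be erased with work*
$$W=n\,k_BT\ln2=(1+o(1))(\log_2m)\,k_BT\ln 2 .$$

*(ii) Let $\lambda$ be sufficiently large. If a quantum circuit of size at most $2^\lambda$ receives $s$ copies of $|\psi_x\rangle$ and outputs $M$ registers with reduced states $\tau_1^x,\dots,\tau_M^x$, then*
$$\mathbb E_x\sum_{i=1}^M\langle\psi_x|\tau_i^x|\psi_x\rangle\le s+2^{-\lambda}.\tag{1}$$

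Doing nothing achieves the value $s$ in Eq. (1), so the bound is tight. Taking $M=s+1$ shows that an efficient $s\to s+1$ cloner has average single-copy fidelity at most $s/(s+1)+2^{-\lambda}$.

Now consider a learner running in time $2^{o(\lambda)}$. Execute its output circuit $M=\lceil 2^{\lambda/2}\rceil$ times. By Eq. (1), its expected fidelity with $|\psi_x\rangle$ is at most $(s+1)/M=2^{-\Omega(\lambda)}$. Thus erasure takes polynomial time, while even weak learning takes time $2^{n^{\Omega(1)}}$.

## II. Work and sample complexity

A separation of this kind has to be computational. Let $F_k$ be the largest average fidelity $\mathbb E\langle\psi_x|\hat\rho|\psi_x\rangle$ of a classically described estimate $\hat\rho$ obtained from $k$ copies, with no limit on time. Let $H$ denote von Neumann entropy in bits.

**Theorem 2.** *For every finite ensemble of pure states and every $k\ge0$,*
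$$F_k\ge 2^{-[H(\rho_{k+1})-H(\rho_k)]}.\tag{2}$$
*Consequently, the mean work of any protocol that erases $\rho_N$ satisfies*
$$W\ge k_BT\sum_{k=0}^{N-1}\ln\frac1{F_k}\ \ge\ Nk_BT\ln\frac1{F_N}.$$

The proof is in Methods. It needs no separation between the states and has no dependence on dimension. Equality holds in Eq. (2) for the Haar ensemble, and hence for any $(k+1)$-design, where both sides equal $(k+1)/(k+2^n)$ [5].

If erasure costs $\varepsilon k_BT$ per copy, those same copies therefore determine the state to fidelity $e^{-\varepsilon}$. Theorem 1 shows that a demon can gain the full thermodynamic benefit of this information without being able to decode it.

## III. Erasure by merging

Let $X=\{0,1\}^r$, and let $|+\rangle$ be the uniform superposition over $X$. The parameters $r$ and $\mu$ are polynomials in $\lambda$, fixed in the appendices. Take independent pseudorandom functions $\varphi_0,\dots,\varphi_\mu:X\to\{0,1\}$ and define
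$$|\varphi_j\rangle=2^{-r/2}\sum_{y\in X}(-1)^{\varphi_j(y)}|y\rangle .$$
On their own these states are pseudorandom [6,7], and hence expensive to erase [4]. We attach a classical string that makes erasure cheap.

For $0\le j<\mu$, let $P_j$ be a permutation of $X^3$ drawn by the first sampler of Proposition 1 below. Write $h_j(z)$ for the first component of $P_j(z)$, where $z=(z_1,z_2,z_3)$, and set
$$\Phi_j(z)=\varphi_j(z_1)\oplus\varphi_j(z_2)\oplus\varphi_{j+1}(h_j(z)).\tag{3}$$
The string $\mathsf{prog}$ consists of the circuits for $P_j^{\pm1}$, obfuscated circuits for the $\Phi_j$, and a perfectly binding commitment to the key of $\varphi_0$. The states of $\mathcal C$ are
$$|\psi_x\rangle=|\mathsf{pad}\rangle\,|\mathsf{prog}\rangle\,|\varphi_0\rangle\,|0^{r\mu}\rangle .\tag{4}$$
Here $\mathsf{pad}$ is a uniformly random string whose length is the square of the number of remaining qubits. The class contains every state this sampling can produce, and the prior is the sampling distribution.

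The commitment makes $\mathsf{prog}$ determine $\varphi_0$, so distinct states are orthogonal. The padding gives $\log_2m\ge n-\sqrt n$. Its only role is to bring an already $N$-independent cost close to Landauer's limit.

*Proof of Theorem 1(i).* Given $\mathsf{prog}$, one can implement
$$V_j|z\rangle=(-1)^{\Phi_j(z)}|P_j(z)\rangle$$
with clean ancillas, since both $P_j$ and its inverse are available. By Eq. (3),
$$V_j|\varphi_j\rangle|\varphi_j\rangle|+\rangle=2^{-3r/2}\sum_z(-1)^{\varphi_{j+1}(h_j(z))}|P_j(z)\rangle=|\varphi_{j+1}\rangle|+\rangle|+\rangle .\tag{5}$$

The demon first clears $\mathsf{pad}$ and $\mathsf{prog}$ from every copy but the first, using CNOT gates.

If $N<2^\mu$, it applies Eq. (5) whenever it holds two registers of the same level $j$, and returns the freed registers to zero with Hadamard gates. After fewer than $N$ merges, one register remains for each nonzero binary digit of $N$. These registers fit into the first copy.

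If $N\ge2^\mu$, it opens the commitment by reversible exhaustive search, which takes $2^\mu\mathrm{poly}(n)\le N\,\mathrm{poly}(n)$ gates. It then unprepares every $|\varphi_0\rangle$ and reverses the search.

In both cases only the $n$ qubits of the first copy remain to be erased. ∎

## IV. Computational Hardness

Equation (5) holds for any permutations, but hardness depends on their choice. If $P_0$ were the identity, Eq. (3) would reveal $\varphi_0$ up to a constant.

We want two properties that cannot hold at once. The first is *mixing*: $h_0(z)$ should be nearly independent of $z_2$. An attempt to merge an unknown register with a true copy is then an accurate test for $|\varphi_0\rangle$.

The second is a *conserved charge*: functions $c_j:X\to\{0,1\}$ with $c_j(z_1)\oplus c_j(z_2)=c_{j+1}(h_j(z))$. Replacing each $\varphi_j$ by $\varphi_j\oplus c_j$ then leaves Eq. (3) unchanged. If $c_0$ is rarely 1, the same instructions serve two nearly parallel states. No process can decrease their overlap, and this limits the number of copies that can be made.

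We construct permutations that have the first property and are computationally indistinguishable from permutations that have the second. We write $\approx$ for indistinguishability, as defined in Appendix B.

**Proposition 1 (Hidden charges).** *Let $\delta=2^{-4\lambda}$. For some polynomial $r\ge\mu$ there are two polynomial-time samplers with the following properties.*

*(a) The first outputs a list $P$ of circuits for permutations $P_0,\dots,P_{\mu-1}$ of $X^3$ and their inverses. The matrix $K(y,z_2)=\Pr_{z_1,z_3}[h_0(z)=y]$ satisfies*
$$\mathbb E\,\big\|K-|+\rangle\langle+|\big\|_F^2\le2^{-r}.$$

*(b) The second outputs a list $P'$ of the same kind, with first components $h'_j$, and Boolean circuits $c=(c_0,\dots,c_\mu)$, $Z$ and $Z_0$ on $X$. The function $c_0$ equals 1 on exactly a fraction $\delta$ of $X$, the function $Z_0$ is identically zero, and*
$$c_j(z_1)\oplus c_j(z_2)=c_{j+1}(h'_j(z))\quad\text{whenever } Z(h'_j(z))=0.\tag{6}$$

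*(c) $P\approx P'$ and $(P',c,Z)\approx(P',c,Z_0)$.*

The circuit $Z$ flags the places where conservation fails, and part (c) says that these places cannot be noticed. Appendix C proves the proposition by running a charge-conserving reversible circuit under homomorphic encryption. Appendix D derives Theorem 1(ii) from it.

## V. Discussion

The inability to learn a state does not by itself carry a thermodynamic price. The phase states in Eq. (4) are unlearnable both with and without $\mathsf{prog}$, yet that string takes their efficient erasure cost from extensive to independent of $N$. It follows that no general procedure converts an efficient eraser into an efficient learner or cloner. The same holds for efficient lossless compression of identical copies.

The result has three limitations. First, its assumptions are stronger than those of Ref. [4], and post-quantum obfuscation currently rests on candidate constructions. Some assumption is needed, since efficiently preparable pure states are efficiently learnable if $\mathsf{BQP}=\mathsf{PSPACE}$. Second, Eq. (1) bounds an expectation, so it does not exclude a process that sometimes gains copies and otherwise loses them. Third, the states are cryptographic constructions. It would be interesting to know whether states of natural many-body systems can be merged without being learnable.

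## VI. Methods

### A. Proof of Theorem 2

The Gram matrix $G_{xy}=\sqrt{p_xp_y}\,\langle\psi_x|\psi_y\rangle^k$ has the same nonzero spectrum as $\rho_k$. Entrywise multiplication by $\langle\psi_x|\psi_y\rangle$ is a quantum channel $\mathcal N$. The matrix $\tau=\mathcal N(G)$ is the Gram matrix for $k+1$ copies. Put $S=\mathcal N(\sqrt G)$.

Under the pretty good measurement [8] on $k$ copies, the true index $x$ and the outcome $y$ have joint probability $|(\sqrt G)_{xy}|^2$. Estimating the state as $|\psi_y\rangle$ gives
$$F_k\ge\sum_{x,y}|(\sqrt G)_{xy}|^2\,|\langle\psi_x|\psi_y\rangle|^2=\operatorname{tr}S^2 .$$
Data processing for the relative entropy gives
$$-H(\tau)-\operatorname{tr}\tau\log_2S=D(\tau\|S)\le D(G\|\sqrt G)=-\tfrac12H(G).$$
Since $D(\tau\,\|\,S^2/\operatorname{tr}S^2)\ge0$, we obtain
$$\log_2\operatorname{tr}S^2\ge H(\tau)+2\operatorname{tr}\tau\log_2S\ge H(G)-H(\tau).$$
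This is Eq. (2). For the work bound, take logarithms and sum over $k$, then use Landauer's principle $W\ge H(\rho_N)k_BT\ln2$ [9] and $F_k\le F_N$. ∎

### B. Work extraction

The circuit of Theorem 1(i) leaves $(N-1)n$ qubits in $|0\rangle$, and each yields $k_BT\ln 2$ of work. The optimum for the class is $(Nn-\log_2m)k_BT\ln2$. An efficient agent thus comes within $\sqrt n\,k_BT\ln2$ of the optimal total yield for every $N$, although it cannot reproduce the states it consumes.

---

# Appendices

Appendix A places the results in the literature, and Appendix B states the assumptions and standard tools. Appendix C proves Proposition 1, and Appendix D proves Theorem 1(ii).

## Appendix A: Related work

**Thermodynamics with bounded computation.** Refs. [4,10,11] show that computational limits can make thermodynamic tasks much more costly, and Ref. [4] shows that efficient learning removes this obstacle. Our subject is the converse implication. Theorem 2 is a quantum counterpart of the classical relation between mutual information and cumulative prediction risk [12].

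**Cloning without learning.** A cloner that leaves no garbage becomes an eraser when run backwards. The clonable but untelegraphable states of Nehoran and Zhandry [13] therefore already point to erasure without learning, relative to a quantum oracle. Clonable but untelegraphable states also exist relative to classical oracles [14]. The oracle-free construction of Ref. [15] produces distinguishable states that pass a common test, so it does not concern identical copies. Theorem 1 needs no oracle, and it separates erasure from cloning as well.

**Quantum coins.** Identical states that remain unclonable given many copies are known [6,16]. The new feature here is that such states can also be publicly compressed. Testing a coin against another coin, and bounding a forger's gain in expectation, both appear in the work of Behera and Sattath [17].

**Techniques.** Switching to a setting where no-cloning holds unconditionally follows Zhandry's proof for subspace money [18]. Hiding a change of coordinates inside an obfuscated permutation, and treating rare lattice errors as hidden triggers, follows Shmueli and Zhandry [19]. Lemma 3 is a two-way version of the line of Bitansky, Paneth and Rosen [20]. Planting a hidden invariant with homomorphic encryption is in the spirit of Ref. [21]. Lemmas 1, 2 and 5 are known, and we include short proofs for completeness.

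## Appendix B: Preliminaries

### 1. Assumptions

Security is subexponential throughout. For some $\epsilon>0$, at security parameter $\kappa$, quantum circuits of size $2^{\kappa^\epsilon}$ have advantage at most $2^{-\kappa^\epsilon}$.

**Assumption 1 (Indistinguishability obfuscation).** There is a polynomial-time randomized map $\mathsf{iO}$ on classical circuits that always preserves the function computed. For equivalent circuits of equal size, its outputs are indistinguishable.

**Assumption 2.** There is an injective one-way function.

For $q$ a power of two and a secret $t\in\mathbb Z_q^d$, let $\mathbb G=\mathbb Z_q^d\times\mathbb Z_q$. For $(a,b)\in\mathbb G$, let $\mathsf{Dec}(a,b)$ be the most significant bit of $b-a\cdot t \bmod q$. Call $(a,b)$ a *$B$-encryption* of the bit $\beta$ if $b-a\cdot t\equiv\beta q/2+e$ with $|e|\le B$.

**Assumption 3 (Circular-secure LWE).** There are parameters $d,\log q=\mathrm{poly}(\kappa)$ and $1\le B\le q/2^\kappa$, an efficiently samplable pair $(t,\mathsf{ek})$, an efficiently samplable distribution $\chi$ on the integers in $[-B,B]$, and a deterministic polynomial-time algorithm $\mathsf{Eval}$, such that:

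1. For every Boolean circuit $f$ and all $g_1,g_2,\ldots\in\mathbb G$, the output $\mathsf{Eval}(\mathsf{ek},f,g_1,g_2,\dots)$ is a $B$-encryption of $f(\mathsf{Dec}\,g_1,\mathsf{Dec}\,g_2,\dots)$.
2. Given $\mathsf{ek}$, polynomially many *LWE samples* $(a,a\cdot t+e)$, with $a$ uniform and $e\leftarrow\chi$, are indistinguishable from uniform elements of $\mathbb G$.

This is the usual assumption behind lattice-based fully homomorphic encryption [24]. The key $\mathsf{ek}$ encrypts the bits of $t$ under $t$. Item 1 is bootstrapping, and item 2 is the hardness of learning with errors in the presence of that key.

### 2. Conventions and tools

Call a quantity *tiny* if it is $2^{-\omega(\lambda)}$. Write $\approx$ if every quantum circuit of size $2^{O(\lambda)}$ has tiny advantage in distinguishing two distributions. Each primitive reaches this level when its security parameter is a large enough polynomial in $\lambda$. Fix a polynomial $\mu\ge\lambda^2$ such that the one-way function reaches it on inputs of length at least $\mu$.

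A *program* is an obfuscated circuit, padded beforehand to the size of the largest circuit that replaces it in the proof. Programs are nested only to constant depth, so their sizes stay polynomial. A *PRF* is a puncturable pseudorandom function with a fresh, sufficiently long key. These exist under Assumption 2 [25].

Let $f$ be the injective one-way function. We commit to a bit $\beta$ by $(f(y),v,v\cdot y\oplus\beta)$, with $y,v$ uniform in $\{0,1\}^\mu$, and to a string bit by bit. This is perfectly binding, is hiding by the Goldreich–Levin theorem [26], and can be opened in time $2^\mu\mathrm{poly}(\lambda)$.

**Lemma 1 (Hidden points).** *Let $y$ be a uniform string of polynomial length at least $\mu$, and let $1_y$ be its indicator function. Then $\mathsf{iO}(1_y)\approx\mathsf{iO}(0)$.*

*Proof.* For uniform $v$, consider the circuit that accepts $y'$ when $f(y')=f(y)$ and $v\cdot y'=b$. It computes $1_y$ if $b=v\cdot y$, and zero otherwise. Given $f(y)$ and $v$, the two values of $b$ are indistinguishable [26]. ∎

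**Lemma 2 (Probabilistic circuits [23]).** *Let $R_0,R_1$ be polynomial-size randomized circuits on $p$-bit inputs. Suppose that on every input their outputs are within total variation distance $2^{-p-\mu}$. Then, for a PRF $F$ supplying the coins,*
$$\mathsf{iO}\big(y\mapsto R_0(y;F(y))\big)\approx\mathsf{iO}\big(y\mapsto R_1(y;F(y))\big),$$
*even given $R_0$ and $R_1$.*

*Proof.* Switch one input at a time. Puncture $F$ at that input and hardwire the output. Replace its coins by uniform ones, change $R_0$ to $R_1$, and undo the earlier steps. Choose the security parameters to absorb the factor $2^p$. ∎

We apply both lemmas to subroutines. Suppose the hidden point, or the PRF key, is used only through calls to one subroutine inside some programs. By Assumption 1 we may replace the subroutine by its obfuscation, apply the lemma, and remove the inner obfuscation again.

One case of Lemma 2 recurs. A PRF $F$ may be replaced by $F\oplus\gamma$ for any polynomial-size circuit $\gamma$ chosen independently of its key, because a shifted uniform string is uniform. We call this *shifting* $F$.

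## Appendix C: Construction of hidden charges

A merge sends a charged fraction $p$ to $2p(1-p)$. The number of binary digits of $p$ roughly doubles each time, so registers of fixed size force rounding, and rounding violates conservation. We first build a reversible circuit that moves every violation to a place that cannot be found. We then encrypt this circuit.

### 1. A line with a hidden end

For a PRF $F$ with $\mu$-bit outputs, let $v_i=(i,F(i))\in\{0,1\}^{2\mu}$ for $0\le i<2^\mu$. Let $v_{\rm end}$ be the last of these points. The program $\mathsf{Line}$ maps $v_i$ to those of $v_{i-1},v_{i+1}$ that exist, and rejects every other string.

**Lemma 3.** $(\mathsf{Line},v_0,\mathsf{iO}(1_{v_{\rm end}}))\approx(\mathsf{Line},v_0,\mathsf{iO}(0))$.

*Proof.* Choose $i^*$ uniformly, ignoring the tiny probability that it is zero. We make three changes.

First, cut the link between $v_{i^*-1}$ and $v_{i^*}$ in both directions. This uses $i^*$ only through $1_{i^*}$, so Lemma 1 applies.

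Second, for uniform $y\in\{0,1\}^\mu$, shift $F(i)$ to $F(i)\oplus y$ for all $i\ge i^*$. For such $i$, the string $(i,\tau)$ is now on the line exactly when $1_y(\tau\oplus F(i))=1$. Its remaining neighbours are $(i\pm1,\,F(i\pm1)\oplus\tau\oplus F(i))$. Because of the cut, inputs with $i<i^*$ never involve $y$. Both programs can therefore be written so that they use $y$ only through $1_y$.

Third, replace $1_y$ by zero, using Lemma 1. The program for $1_{v_{\rm end}}$ now computes zero, and we replace it by $\mathsf{iO}(0)$.

Undoing the three changes in $\mathsf{Line}$, in reverse order, proves the lemma. ∎

### 2. A reversible circuit that conserves charge

A *flip gate* flips one target bit if a given Boolean circuit accepts the other bits. Put $\ell=5\mu$, and identify bit strings with integers. Define
$$\theta_0=\delta2^\ell,\qquad\theta_{j+1}=\big\lfloor2\theta_j(2^\ell-\theta_j)/2^\ell\big\rfloor .$$
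By induction, $2^{2\mu}\le\theta_j\le\theta_{j+1}\le2^{\ell-1}$. Below, square brackets denote truth values.

**Lemma 4.** *From $(\mathsf{Line},v_0)$ one can efficiently compute, for each $j<\mu$, a sequence of flip gates on three $\ell$-bit words, $(u_1,u_2,u_3)\mapsto(u_1',u_2',u_3')$, such that*
$$[u_1<\theta_j]\oplus[u_2<\theta_j]=[u_1'<\theta_{j+1}]\quad\text{unless }u_1'=2^{\ell-1}+v_{\rm end}.$$

*Proof.* Let $S$ be the set of inputs on which the left side is 1. Then
$$|S|=2\theta_j(2^\ell-\theta_j)2^\ell=\theta_{j+1}2^{2\ell}+\Delta,\qquad0\le\Delta<2^{2\ell}.$$
For a bit $e$ and a $2\mu$-bit string $v$, write $\langle e,v\rangle=e2^{\ell-1}+v$. This word is below $\theta_{j+1}$ exactly when $e=0$. Reading $(u_2,u_3)$ as one integer, define
$$S(v)=\{u_1<\theta_{j+1}\}\cup\{u_1=\langle1,v\rangle,\ (u_2,u_3)<\Delta\}.$$
We map $S$ onto $S(v_0)$, and then $S(v_0)$ onto $S(v_{\rm end})$. The composition has the claimed property.

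*From $S$ to $S(v_0)$.* The sets $S\setminus S(v_0)$ and $S(v_0)\setminus S$ have equal size. Each is an explicit disjoint union of polynomially many subcubes, since the same is true of integer intervals.

List the subcubes of each set in decreasing size, and lay each list end to end along the integers from zero. Every subcube then occupies a dyadic interval. Dyadic intervals are nested or disjoint, so the common refinement of the two lists consists of polynomially many dyadic intervals. Splitting the subcubes accordingly pairs them off into disjoint subcubes $C,C'$ of equal size.

To exchange one pair, choose a coordinate $i$ that is fixed to different values in $C$ and $C'$. Controlled on bit $i$ having its value in $C'$, permute and flip the other coordinates so that $C'$ becomes the reflection of $C$ in coordinate $i$. Flip bit $i$ on $C$ and its reflection, then undo the controlled operation. These flip gates exchange $C$ with $C'$ and fix all other strings.

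*From $S(v_0)$ to $S(v_{\rm end})$.* Using $\mathsf{Line}$, we can compute the two involutions
$$\sigma_1:\langle0,v_i\rangle\leftrightarrow\langle1,v_{i+1}\rangle,\qquad\sigma_2:\langle0,v_i\rangle\leftrightarrow\langle1,v_i\rangle,$$
which fix all other words. Their product $\sigma_2\sigma_1$ is the cycle
$$\langle1,v_0\rangle\to\langle0,v_0\rangle\to\langle0,v_1\rangle\to\cdots\to\langle0,v_{\rm end}\rangle\to\langle1,v_{\rm end}\rangle\to\cdots\to\langle1,v_1\rangle\to\langle1,v_0\rangle .$$
Applied to $u_1$ whenever $(u_2,u_3)<\Delta$, it maps $S(v_0)$ onto $S(v_{\rm end})$.

It remains to implement each involution $\sigma$ by flip gates. Regard $\sigma$ as acting on $\xi=(e,v)$. Among the $3\mu-1$ middle bits of $u_1$, reserve a $(2\mu+1)$-bit string $\eta$ and a bit $b$. Let $U$ be the following sequence of flip gates:
$$\eta\leftarrow\eta\oplus\xi\oplus\sigma\xi,\qquad b\leftarrow b\oplus[\xi>\sigma\xi],\qquad\xi\leftarrow\xi\oplus b\eta .$$
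For $\xi<\sigma\xi$, it sends $(\xi,0,0)$ and $(\sigma\xi,0,0)$ to $(\xi,\xi\oplus\sigma\xi,0)$ and $(\xi,\xi\oplus\sigma\xi,1)$, respectively.

Apply $U$. Then flip $b$ if $\xi<\sigma\xi$, $\eta=\xi\oplus\sigma\xi$, the other middle bits vanish, and $(u_2,u_3)<\Delta$. Finally apply $U^{-1}$. This performs exactly the required transpositions. ∎

### 3. Encrypting the circuit

Sample $(t,\mathsf{ek})$ as in Assumption 3. Let $A_0$ be a matrix whose $p=d\log_2q+4\mu$ columns are LWE samples. Let $B_1$ be the least power of two above $100(p+1)B$. For $g\in\mathbb G$, define
$$\mathsf{Wash}(g)=\mathsf{Eval}\big(\mathsf{ek},\mathrm{id},g+(0,q/4)\big)+A_0\zeta+(0,e'),$$
with $\zeta$ uniform in $\{0,1\}^p$ and $e'$ a uniform integer in $[-B_1,B_1)$.

Put $k=(d+1)\log_2q$ and $r=k\ell$. Let $B'$ be the least power of two above $\max(2B_1,2rB)$. Since $B'/B$ is polynomial, we can choose $\kappa$ so that $q/(2B')\ge2^\mu$.

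**Lemma 5 (Washing [22]).** *Except with tiny probability over $A_0$, the following holds for any two $2B_1$-encryptions $g,g'$ of a bit $\beta$. After $\Lambda$ independent rounds, $\mathsf{Wash}^\Lambda(g)$ and $\mathsf{Wash}^\Lambda(g')$ are $2B_1$-encryptions of $\beta$, and their distributions are within distance $2^{-\Lambda}$.*

*Proof.* Since $2B_1<q/4$, the element $g+(0,q/4)$ decrypts to $\beta$. So $\mathsf{Wash}(g)$ encrypts $\beta$, with noise $e'$ plus a term of size at most $(p+1)B$. Dropping that term changes the output distribution by at most $1/200$.

By the leftover hash lemma and Markov's inequality, the first $d$ coordinates of $A_0\zeta$ are within $1/8$ of uniform, except with tiny probability over $A_0$. Any two encryptions of $\beta$ then give output distributions within $2(1/8+1/200)<1/2$. Each round therefore contracts total variation distance by a factor of at least two. ∎

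Write elements $(a,b)\in\mathbb G$ as $k$-bit strings, listing the bits of $a$ first and then those of $b$ from least to most significant. For one-bit PRFs $F_1,\dots,F_k$, define
$$\pi(w)_i=w_i\oplus F_i(w_1,\dots,w_{i-1}).$$
This is an efficiently invertible permutation of $\{0,1\}^k$. We call $w$ a *label* for the ciphertext $\pi(w)$. An element of $X^3$ is a list of $3\ell$ labels, one for each bit of the circuit in Lemma 4.

**The first sampler.** The permutation $P_j$ is a sequence of steps. Each step updates one target label by
$$w\mapsto\pi^{-1}\big(\pi(w)+E\big),\tag{7}$$
where the increment $E\in\mathbb G$ depends only on the list $\mathbf w$ of the other labels. There are two kinds of step.

1. *Gate steps.* For each flip gate of Lemma 4 in order, with condition $f$, update the corresponding target with
$$E=\mathsf{Wash}^\Lambda\big(\mathsf{Eval}(\mathsf{ek},f,\pi(\mathbf w))\big),\qquad\Lambda=3r+\mu .$$
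Here $\pi$ acts on each label separately. The coins for washing are the value at $\mathbf w$ of a PRF belonging to this gate.

2. *Mixing steps.* Afterwards, for $i=1,\dots,\ell$, update the $i$th label with $E=A_i\bar w$. Here $\bar w\in\{0,1\}^{2r}$ is the string formed by the last $2\ell$ labels, and the $A_i\in\mathbb Z_q^{(d+1)\times2r}$ are independent uniform matrices.

Subtracting $E$ inverts a step, so $P_j$ is a permutation for every choice of keys. The sampler outputs programs for $P_j$ and $P_j^{-1}$.

### 4. Proof of Proposition 1

**Mixing.** Fix everything except $A_1,\dots,A_\ell$, and let $z\ne z'$. If their last $2\ell$ labels agree after the gate steps, then $h_0(z)\neq h_0(z')$. Otherwise $\bar w-\bar w'$ has an entry $\pm1$. The vectors $A_i(\bar w-\bar w')$ are then independent and uniform, so $h_0(z)=h_0(z')$ with probability $2^{-r}$.

For each $z_2$ it follows that $\mathbb E\sum_yK(y,z_2)^2\le2^{-2r}+2^{-r}$. Equivalently, $\mathbb E\sum_y(K(y,z_2)-2^{-r})^2\le2^{-2r}$. Summing over $z_2$ proves (a).

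**The second sampler.** We modify the first sampler in four indistinguishable stages.

*Stage 1: make the mixing increments encrypt zero.* Replace the columns of $A_1,\dots,A_\ell$ by LWE samples. The rest of the sampler uses $t$ only through $\mathsf{ek}$ and $A_0$. Given $\mathsf{ek}$, both versions of $(A_0,\dots,A_\ell)$ are indistinguishable from uniform by Assumption 3. Each mixing increment is now a $B'$-encryption of 0.

*Stage 2: change coordinates.* Choose $\omega$ uniformly in $\mathbb Z_{q/2}$. Parse a $k$-bit string as $(a,\nu,\beta)\in\mathbb Z_q^d\times\mathbb Z_{q/2}\times\mathbb Z_2$, with $\nu$ written from its least significant bit and $\beta$ last. Define the bijection
$$\Gamma(a,\nu,\beta)=\big(a,\ a\cdot t+((\nu-\omega)\bmod q/2)+\beta q/2\big).$$
Carries travel only toward more significant bits. Hence the $i$th output bit of $\Gamma$ is the $i$th input bit, XORed with an efficiently computable function $\gamma_i$ of the earlier input bits.

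For $i=1,\dots,k$ in turn, shift $F_i$ by $\gamma_i(\pi(w)_1,\dots,\pi(w)_{i-1})$, where $\pi$ is the original permutation. This shift involves only the keys of $F_1,\dots,F_{i-1}$, and at that moment the key of $F_i$ occurs in no other shift. So Lemma 2 applies. The net effect is to replace $\pi$ by $\Gamma\circ\pi$ everywhere.

Let $\beta(w)$ be the last bit of $\pi(w)$. We call it the *hidden bit* of $w$. The ciphertext $\Gamma(\pi(w))$ decrypts to $\beta(w)$.

*Stage 3: make the increments independent of $\omega$.* In each gate step, the output of $\mathsf{Eval}$ is a $B$-encryption of $f(\beta(\mathbf w))$. By Lemmas 5 and 2, we may replace the increment by
$$E=\mathsf{Wash}^\Lambda\big((0,\ f(\beta(\mathbf w))\,q/2)\big).$$
Now no increment depends on $\omega$.

*Stage 4: remove the decryption errors.* Write an increment as $E=(a',\,a'\cdot t+\beta'q/2+e)$ with $|e|\le B'$. In the coordinates $\pi(w)=(a,\nu,\beta)$, the step (7) acts as
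$$(a,\nu,\beta)\mapsto(a+a',\ \nu+e,\ \beta\oplus\beta'\oplus\mathsf{err}),\tag{8}$$
where $\mathsf{err}=1$ exactly when $((\nu-\omega)\bmod q/2)+e\notin[0,q/2)$. Inverse steps have the same form with $-E$. The bit $\mathsf{err}$ is the only remaining use of $\omega$.

Write $\omega=\omega_1B'+\omega_0$ with $0\le\omega_0<B'$. Then $\omega_1$ is a uniform string of at least $\mu$ bits, independent of $\omega_0$. An error requires $\nu$ to lie within cyclic distance $B'$ of $\omega$. In that case $\omega_1$ is one of $\lfloor\nu/B'\rfloor+\{-1,0,1\}$ modulo $q/(2B')$.

The programs can therefore compute $\mathsf{err}$ by calling $1_{\omega_1}$ on these three candidates. If one is accepted, they recover $\omega$ and evaluate the definition. Otherwise they set $\mathsf{err}=0$. By Lemma 1, we may replace $1_{\omega_1}$ by zero, which removes $\mathsf{err}$ from Eq. (8).

Let $P'$ be the resulting list of programs. We have shown that $P\approx P'$. Each step of $P'_j$ adds to its target an element of $\mathbb Z_q^d\times\mathbb Z_{q/2}\times\mathbb Z_2$ determined by the other labels, so $P'_j$ is a permutation. On hidden bits, the gate steps perform exactly the circuit of Lemma 4, and the mixing steps do nothing.

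For $y\in X$, let $u(y)$ be the word formed by its $\ell$ hidden bits, and set $c_j(y)=[u(y)<\theta_j]$. Let $Z$ and $Z_0$ apply $\mathsf{iO}(1_{v_{\rm end}})$ and $\mathsf{iO}(0)$, respectively, to the lowest $2\mu$ bits of $u(y)$.

Since $\pi$ is a bijection, $u(y)$ is uniform when $y$ is. So $c_0$ has density exactly $\delta$, and Eq. (6) follows from Lemma 4. This proves (b).

Finally, $P'$, $c$ and $u$ are generated from $(\mathsf{Line},v_0)$ and independent coins. Lemma 3 therefore gives $(P',c,Z)\approx(P',c,Z_0)$, completing (c). ∎

## Appendix D: Computational hardness of learning and cloning

We prove Theorem 1(ii). Fix a circuit $\mathcal A$ of size at most $2^\lambda$, so that $s,M\le2^\lambda$. Keep only the phase register of each output. Let $\mathcal F$ be the expected sum of the fidelities of these registers with $|\varphi_0\rangle$. Since $\mathcal F$ is at least the left side of Eq. (1), it suffices to bound $\mathcal F$.

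### 1. A counting experiment

The experiment takes $\mathsf{prog}$ and a program $\hat\varphi$ for $\varphi_0$. The program $\hat\varphi$ is never given to $\mathcal A$.

1. Using $\hat\varphi$, prepare $s+1$ copies of the phase state. Keep one as a reference. Complete the others as in Eq. (4), and run $\mathcal A$ on them.
2. Prepare an ancilla in $|+\rangle$. For each output register in turn, measure the projector
$$\Pi=V_0^\dagger\big(\mathbb 1\otimes|+\rangle\langle+|\otimes|+\rangle\langle+|\big)V_0$$
on the reference, that register and the ancilla. Let $I$ consist of the reference and the accepted registers.
3. Using $\hat\varphi$, test whether every register in $I$ is in the phase state. Report *failure* if not.

The outcome is $|I|$ together with the failure bit. The experiment has size $2^{O(\lambda)}$, and step 2 uses only $\mathsf{prog}$.

### 2. The experiment counts true copies

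Let $O_j$ be the diagonal operator $(-1)^{\varphi_j}$. Equation (3) gives $V_0=(O_1\otimes\mathbb 1\otimes\mathbb 1)P_0(O_0\otimes O_0\otimes\mathbb 1)$. Hence, for any vector $|\xi\rangle$,
$$(\mathbb 1\otimes\langle+|\otimes\langle+|)\,V_0\,|\varphi_0\rangle|\xi\rangle|+\rangle=O_1KO_0|\xi\rangle .$$
If $|\xi\rangle\perp|\varphi_0\rangle$, this has norm at most $\gamma\|\xi\|$, where $\gamma=\|K-|+\rangle\langle+|\|$. By Eq. (5), $\Pi$ fixes $|\varphi_0\rangle|\varphi_0\rangle|+\rangle$.

Compare step 2 with an ideal version that measures $|\varphi_0\rangle\langle\varphi_0|$ on each output and leaves the reference and ancilla untouched. Record all outcomes coherently. When the reference and ancilla are in their initial states, one real test and one ideal test give vectors within distance $\sqrt2\gamma$, even if the tested register is entangled with others. After $M$ tests, the distance is at most $\sqrt2M\gamma$.

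The ideal version never fails and has $\mathbb E|I|=1+\mathcal F$. Proposition 1(a) gives $\mathbb E\gamma\le2^{-r/2}$. Thus, for some tiny $\varepsilon$,
$$\Pr[\text{failure}]\le\varepsilon,\qquad\mathbb E|I|\ge1+\mathcal F-\varepsilon .\tag{9}$$

### 3. Introducing the symmetry

We change the distribution of $(\mathsf{prog},\hat\varphi)$ in five indistinguishable steps.

1. Replace the commitment by a commitment to zeros. The keys of the $\varphi_j$ now occur only in subroutines of programs.
2. Replace $P$ by $P'$, including inside the programs for $\Phi_j$. This uses Proposition 1(c).
3. Make the program for $\Phi_j$ output 0 whenever $Z_0(h_j'(z))=1$, which does not change its function. Then replace $Z_0$ by $Z$, again by Proposition 1(c).
4. Choose a uniform bit $g$. Shift each $\varphi_j$ to $\varphi_j\oplus gc_j$ in all programs, including $\hat\varphi$. This uses Lemma 2.
5. Remove the shifts from the programs for $\Phi_j$, but not from $\hat\varphi$. By Eq. (6), the shifts cancel on every input not set to 0 in step 3. The functions are unchanged, so Assumption 1 applies.

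The outcome distribution of the experiment changes by a tiny total variation distance, and $|I|\le2^\lambda+1$. So Eq. (9) still holds, with the original value of $\mathcal F$ and a new tiny $\varepsilon$.

Now $\mathsf{prog}$ does not depend on $g$. The program $\hat\varphi$ prepares and tests $|\varphi^{(g)}\rangle=|\varphi_0\oplus gc_0\rangle$, and
$$\langle\varphi^{(0)}|\varphi^{(1)}\rangle=1-2\delta .$$

### 4. Conservation of overlap

Fix all classical coins except $g$. Purify $\mathcal A$ and the measurements in step 2. Together they form an isometry independent of $g$, which maps $|\varphi^{(g)}\rangle^{\otimes(s+1)}$ to a state
$$|\Psi_g\rangle=\sum_I|I\rangle|\Psi_{g,I}\rangle .$$
The final test is the projector $Q_g=\sum_I|I\rangle\langle I|\otimes(|\varphi^{(g)}\rangle\langle\varphi^{(g)}|)^{\otimes I}$. On the block labelled $I$, the product $Q_0Q_1$ has norm $(1-2\delta)^{|I|}$. Therefore
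$$
\begin{aligned}
(1-2\delta)^{s+1}=\langle\Psi_0|\Psi_1\rangle
&\le|\langle\Psi_0|Q_0Q_1|\Psi_1\rangle|+\sum_{g}\|(\mathbb 1-Q_g)\Psi_g\|\\
&\le\sum_I(1-2\delta)^{|I|}\,\frac{\|\Psi_{0,I}\|^2+\|\Psi_{1,I}\|^2}{2}+\sum_g\|(\mathbb 1-Q_g)\Psi_g\| .
\end{aligned}
$$
Average over the fixed coins. The failure bound in Eq. (9) and concavity of the square root give
$$(1-2\delta)^{s+1}\le\mathbb E(1-2\delta)^{|I|}+2\sqrt\varepsilon .$$
For every integer $a\ge0$, we have $1-2\delta a\le(1-2\delta)^a\le1-2\delta a+2\delta^2a^2$. Hence
$$\mathbb E|I|\le s+1+\delta(M+1)^2+\sqrt\varepsilon/\delta .$$
Combining this with Eq. (9), and using $\delta=2^{-4\lambda}$ and $M\le2^\lambda$, we obtain
$$\mathcal F\le s+4\cdot2^{-2\lambda}+2^{4\lambda}\sqrt\varepsilon+\varepsilon\le s+2^{-\lambda}$$
for all sufficiently large $\lambda$. This proves Theorem 1(ii). ∎
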